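\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\ensuremath{\varepsilon}}
\newcommand{\ncube}{\ensuremath{[0,1]^n}}
\newcommand{\PPAD}{\ensuremath{\mathrm{PPAD}}}
\newcommand{\FIXP}{\ensuremath{\mathrm{FIXP}}}
\newcommand{\FIXPa}{\ensuremath{\mathrm{FIXP}_a}}
\newcommand{\NAND}{\ensuremath{\mathsf{NAND}}}
\newcommand{\PURIFY}{\ensuremath{\mathsf{PURIFY}}}
\newcommand{\PureCircuit}{\textup{\textsc{Pure-Circuit}}}
\newcommand{\NearSettlement}{\textup{\textsc{Near-Settlement}}}
\newcommand{\trunc}[1]{\left\llbracket #1 \right\rrbracket}
\newcommand{\Norm}[1]{\left\| #1 \right\|}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
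\newtheorem{definition}{Definition}

\begin{document}

\title{The Complexity of Exactly Feasible Clearing in\\Financial Networks with Credit Default Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the clearing problem for financial networks with debt
  contracts and credit default swaps (CDSs), without default costs.
  The notions of approximate clearing known to be in \PPAD\ allow a
  bank to pay out money that it does not have. We ask instead for a
  \emph{settlement}: no bank pays more than its assets and every
  solvent bank pays in full, both with no error at all. There are
  networks in which every settlement takes exponentially many bits to
  write as fractions. We show that for non-degenerate networks,
  computing a settlement in floating-point notation is nevertheless
  \PPAD-complete. This holds even if the payments and the losses of
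  every defaulting bank must be accurate to an exponentially small
  \emph{relative} error. The proof rests on a floating-point version of
  Brouwer's theorem: every Lipschitz self-map of the cube has a point
  with short significands that is fixed up to a small relative error in
  every coordinate. Without non-degeneracy, we show that finding a
  point close to a settlement is \FIXPa-complete.
\end{abstract}

\section{Introduction}
When some banks in a financial system cannot meet their obligations,
all contracts have to be evaluated together, since what a bank can pay
depends on what it receives. Eisenberg and Noe~\cite{EN} formulated
this \emph{clearing problem} as a fixed point problem and solved it in
polynomial time for networks of debt contracts. Schuldenzucker, Seuken
and Battiston~\cite{SSB20} added credit default swaps (CDSs) to the
model. A solution is a vector of \emph{recovery rates}, giving the
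fraction of its liabilities that each bank pays. Throughout this paper
we assume that there are no default costs.

With CDSs the exact recovery rates may be irrational, and Ioannidis,
de~Keijzer and Ventre~\cite{IKV22} proved that computing them is
\FIXP-complete. Most work has therefore concerned vectors that satisfy
the fixed point equations up to an additive error~$\eps$.
Schuldenzucker~et~al.~\cite{SSB19} proved this problem \PPAD-complete
for a small constant~$\eps$. Explicit constants, for slightly different
definitions, were obtained by Ioannidis~et~al.~\cite{IKV23} and by
Dohn, Hansen and Klinkby~\cite{DHK}, while Kanellopoulos and
Melissourgos~\cite{KM} gave algorithms for a restricted class of
networks. Recently \v{C}ert\'ik~\cite{Certik} located the threshold
between \PPAD-completeness and polynomial time at $\eps\approx0.271$,
and showed that under the definition of Dohn~et~al.\ the problem is
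\PPAD-complete for every fixed $\eps\in(0,1)$.

The approximate solutions in all of these works may prescribe payments
that cannot be made, because a bank is allowed to pay more than it
owns. Dohn~et~al.~\cite[Section~3]{DHK} named two properties that an
approximation ought to have if it is to be used for resolving
contracts. No money should be missing from the system, and a bank with
more assets than liabilities should have recovery rate exactly~$1$, so
that the CDSs on it are not triggered. They left open whether
\PPAD-membership survives the second requirement. That requirement
alone can be met by favoring all banks slightly
(Appendix~\ref{sec:one-sided}), but favoring banks is just what the
first one forbids. Together the two leave no tolerance at the boundary
between solvency and default. We call a vector a \emph{settlement} if
no bank overpays and every solvent bank pays in full.

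A settlement cannot in general be obtained by rounding to polynomially
many digits. We give networks of $O(k)$ banks in which every settlement
has a recovery rate strictly between $1-2^{-2^k}$ and~$1$. This
suggests that settlements share the complexity of exact clearing. Our
main result, Theorem~\ref{thm:main}, is that under the usual
non-degeneracy assumption they are no harder to find than additive
approximations, provided that $r_i$ or $1-r_i$ is written in floating
point. The problem is in \PPAD\ even if we require that each defaulting
bank pays out all but an $\eps$-fraction of its assets, and that the
loss of its creditors exceeds its shortfall by a factor of at most
$1+\eps$, with $\eps$ given in binary. It is \PPAD-hard with no
accuracy requirement at all. Hardness follows from known gadgets, and
our contribution is membership. To our knowledge, even the existence
of settlements with short descriptions was not known.

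We derive membership from a general fixed point theorem,
Theorem~\ref{thm:brouwer}. Every $L$-Lipschitz map of $\ncube$ to
itself has a floating-point vector, with significands of
$O(n\log(2L/\eps))$ bits, of which each coordinate moves by at most an
$\eps$-fraction of its distance to $\{0,1\}$. This length is optimal
up to a constant factor. Under two mild conditions on the map, finding
such a vector is in \PPAD. Floating-point numbers with long exponents
were used earlier by Frederiksen and Miltersen~\cite{FM} to represent
strategies in concurrent reachability games. There a good strategy may
simply be rounded. Here rounding fails, since a tiny loss may be the
difference of two large quantities.

Finally we show that non-degeneracy is essential unless \FIXPa\
collapses to \PPAD. For the plain additive notion, \PPAD-membership
holds on all networks~\cite{Certik}. In contrast, Theorem~\ref{thm:fixp}
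shows that on arbitrary networks, finding a point within a given
distance of \emph{any} settlement is \FIXPa-complete. It is thus as
hard as finding a point close to an exact Nash equilibrium of a
three-player game.

\section{Preliminaries}
All norms, distances and Lipschitz constants refer to the maximum
norm, and logarithms are to base~$2$. Input numbers are rational and
written in binary. We let $\trunc{t}=\min(1,\max(0,t))$.

\subsection{Complexity Classes}
A search problem is in \PPAD~\cite{Pap} if it reduces in polynomial
time to \textsc{End-Of-Line}. For membership we use the following
special case of a result of Etessami and Yannakakis.

\begin{proposition}[{\cite[Proposition~2.2]{EY}}]
  \label{prop:EY}
  Suppose that each instance specifies a map
  $\Phi\colon\ncube\to\ncube$ that can be evaluated at rational points
  in polynomial time and has a Lipschitz constant of polynomial bit
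  length. Given an instance and $\delta>0$, computing a rational $x$
  with $\Norm{\Phi(x)-x}\le\delta$ is in \PPAD.
\end{proposition}

For hardness we use the problem \PureCircuit, shown to be
\PPAD-complete by Deligkas, Fearnley, Hollender and
Melissourgos~\cite{DFHM}. An instance consists of nodes and of gates on
three distinct nodes, each node being an output of exactly one gate.
The task is to give the nodes values in $\{0,1,\bot\}$ that satisfy all
gates. A \NAND\ gate must output $0$ if both inputs are~$1$, and $1$ if
some input is~$0$. A \PURIFY\ gate has one input and two outputs. At
least one output must be in $\{0,1\}$, and an input in $\{0,1\}$ must
be copied to both.

The class \FIXPa~\cite{EY} consists of the search problems that reduce
to the following one. Given $\delta>0$ and a circuit over
$\{+,-,*,\max,\min\}$ with rational constants that maps $\ncube$ to
itself, find a rational point within distance $\delta$ of a fixed
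point. Etessami and Yannakakis proved that finding a point within a
given distance of a Nash equilibrium of a three-player game is
\FIXPa-complete. They also reduced \textsc{PosSLP}, the problem of
deciding whether an integer given by an arithmetic circuit is positive,
to this problem.

A mixed strategy profile is \emph{$\rho$-well-supported} if every pure
strategy that is played earns within $\rho$ of a best response. The
next fact is standard; see~\cite{EY,EHMS}.

\begin{lemma}
  \label{lem:near}
  There is a polynomial $P$ such that, for any three-player game and
  $\delta>0$ of total bit length $\ell$, every
  $2^{-2^{P(\ell)}}$-well-supported profile is within $\delta$ of a
  Nash equilibrium.
\end{lemma}
\begin{proof}
  Consider the set of $\rho>0$ such that every $\rho$-well-supported
  profile is within $\delta$ of an equilibrium. It is downward closed,
  and it is nonempty by compactness. It is defined by a formula of
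  polynomial size with two quantifier blocks and polynomials of
  constant degree. By quantifier elimination~\cite[Theorem~14.16]{BPR},
  its supremum is either infinite or a root of a nonzero integer
  polynomial with coefficients of bit length $2^{\ell^{O(1)}}$.
  Cauchy's bound on the nonzero roots gives the claim.
\end{proof}

\subsection{Floating-Point Numbers}
For $t\in[0,1]$ let $\omega(t)=\min(t,1-t)$ be the distance from $t$ to
$\{0,1\}$. Note that $\omega$ is $1$-Lipschitz.

\begin{definition}[Float]
  A number $t\in[0,1]$ is a \emph{$b$-bit float} if $\omega(t)=m2^{-e}$
  for integers $0\le m<2^b$ and $e\ge0$. It is encoded by the
  \emph{significand} $m$ and the \emph{exponent} $e$, both in binary,
  and a bit telling whether $t\le\frac12$.
\end{definition}

If $t$ is a $b$-bit float and $\omega(t)\ge2^{-k}$ for an integer $k$,
then $e<k+b$, so $t$ is a multiple of $2^{-(k+b)}$. In particular the
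$b$-bit floats accumulate only at $0$ and $1$, and they form a compact
set. Exact comparisons are possible by an argument familiar from sparse
polynomials~\cite{CKS}.

\begin{lemma}
  \label{lem:sign}
  The sign of a given rational polynomial of constant degree at a given
  vector of floats can be computed in polynomial time.
\end{lemma}
\begin{proof}
  Clearing denominators and expanding gives a sum of polynomially many
  terms $z_j2^{-e_j}$ with nonzero integers $z_j$. Let $Z=\sum_j|z_j|$.
  Sort the terms by increasing $e_j$ and start a new block whenever the
  exponent grows by more than $\log Z$. Each block can be summed
  exactly after factoring out a power of two. If all blocks sum to
  zero we are done. Otherwise let $e$ be the last exponent of the first
  block with nonzero sum. This sum has magnitude at least $2^{-e}$,
  while the later terms together have magnitude less than $2^{-e}$, so
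  it determines the sign.
\end{proof}

\subsection{Financial Networks}
We use the model of~\cite{SSB20} in the form given in~\cite{DHK}.

\paragraph{Banks and Contracts}
A \emph{financial network} has $n$ banks, and bank $i$ has external
assets $e_i\ge0$. For distinct banks $i,j$, the number $c_{i,j}\ge0$ is
the notional of the debt that $i$ writes to~$j$. For distinct $i,j,k$,
the number $c_{i,j}^k\ge0$ is the notional of the CDS on the reference
bank $k$ that $i$ writes to~$j$. In both cases $j$ is said to hold the
contract. Notionals with repeated indices are zero.

\paragraph{Liabilities, Assets, and Deficits}
Given recovery rates $r\in\ncube$, we call $y_i=1-r_i$ the \emph{loss}
of bank~$i$, also written $y(i)$. Bank $i$ owes
$l_{i,j}(r)=c_{i,j}+\sum_kc_{i,j}^ky_k$ to bank $j$ and pays the
fraction $r_i$ of this. Its liabilities, assets and \emph{deficit} are
\[
  l_i(r)=\sum_jl_{i,j}(r),\qquad
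  a_i(r)=e_i+\sum_jr_jl_{j,i}(r),\qquad
  D_i(r)=l_i(r)-a_i(r).
\]
The bank is \emph{solvent} if $D_i(r)\le0$, and otherwise it is
\emph{in default}.

\paragraph{Clearing Recovery Rates}
The following assumption is that of~\cite[Definition~2]{DHK}.
\begin{definition}[Non-degeneracy]
  A bank is \emph{non-degenerate} if it has positive external assets or
  writes a debt of positive notional. A network is non-degenerate if
  all its banks are.
\end{definition}
The exact clearing vectors of a non-degenerate network are the fixed
points of the continuous map
\begin{equation}
  \label{eq:f}
  f(r)_i=\frac{a_i(r)}{\max(a_i(r),l_i(r))}.
\end{equation}

\paragraph{Source and Sink Banks}
Each network that we construct has a \emph{source} $s$, whose external
assets exceed the total notional that it writes, and a \emph{sink} $t$,
which has $e_t=1$ and writes nothing. Both are non-degenerate and
always solvent. The remaining banks are called \emph{ordinary}.

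\subsection{Computation by Balance Sheets}
The recovery rate of a defaulting bank will be under little control in
our setting. We therefore compute with deficits. A polynomial in the
losses of ordinary banks is \emph{admissible for $i$} if it is
multilinear of degree at most~$2$, does not involve $y_i$, and has no
negative quadratic coefficient.

\begin{lemma}[Deficit gadget]
  \label{lem:deficit}
  Let $q$ be admissible for an ordinary bank $i$. One can add external
  assets and contracts so that $i$ is non-degenerate and, whenever
  $r_s=1$, its deficit increases by $q$ while the deficits of the other
  ordinary banks are unchanged. The only effect on their balance sheets
  is that each quadratic term $\gamma y_jy_k$ adds $\gamma y_k$ to both
  the assets and the liabilities of $j$.
\end{lemma}
\begin{proof}
  Give $i$ one unit of external assets and a unit debt to $t$. A
  positive constant term becomes a debt to $t$, and a negative one
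  becomes external assets. For a term $\gamma y_k$, bank $i$ writes to
  $t$ (if $\gamma>0$) or holds from $s$ (if $\gamma<0$) a CDS on $k$ of
  notional $|\gamma|$. For a term $\gamma y_jy_k$ we add the three CDSs
  of Figure~\ref{fig:product}. Then $j$ both receives and owes
  $\gamma y_k$, while $i$ owes $\gamma y_k$ and receives
  $r_j\gamma y_k$. The difference is $\gamma y_jy_k$.
\end{proof}

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}
    \foreach \x/\name in {0/s,2.4/j,4.8/i,7.2/t}
      \node[circle,thick,draw,minimum size=7mm] (\name) at (\x,0) {$\name$};
    \node[circle,thick,draw,minimum size=7mm] (k) at (3.6,1.5) {$k$};
    \foreach \from/\dest in {s/j,j/i,i/t}
      \draw[->,orange,very thick] (\from) -- node[below,black] {$\gamma$} (\dest);
    \foreach \x in {1.2,3.6,6}
      \draw[orange,dashed,very thick] (k) -- (\x,0);
  \end{tikzpicture}
  \caption{Three CDSs on $k$, each drawn from writer to holder, that
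    add $\gamma y_jy_k$ to the deficit of $i$.}
  \label{fig:product}
\end{figure}

\section{\texorpdfstring{\PPAD}{PPAD} Completeness of Feasible Clearing}
We begin with the two conditions that are to hold without error.

\begin{definition}[Settlement]
  A vector $r\in\ncube$ is a \emph{settlement} if for every bank $i$
  \begin{itemize}
  \item[\textup{(S1)}] $r_il_i(r)\le a_i(r)$, and
  \item[\textup{(S2)}] if $a_i(r)\ge l_i(r)$ then $r_i=1$, unless
    $a_i(r)=l_i(r)=0$.
  \end{itemize}
\end{definition}

The exception in (S2) concerns only degenerate banks and plays no role
before Section~\ref{sec:fixp}. In a settlement, every non-degenerate
bank satisfies
\begin{equation}
  \label{eq:basic}
  l_i(r)\,y_i\ge D_i(r)\qquad\text{and}\qquad y_i>0\iff D_i(r)>0 .
\end{equation}
Thus all payments can be made, and a CDS is triggered precisely when
its reference bank is in default. The definition puts no lower bound on
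what a defaulting bank pays. We add one in a strong form.

\begin{definition}[$\eps$-settlement]
  An \emph{$\eps$-settlement} of a non-degenerate network is a vector
  $r\in\ncube$ such that for every bank $i$
  \[
    f(r)_i-\eps\,\omega(f(r)_i)\le r_i\le f(r)_i .
  \]
\end{definition}

Equivalently, $r$ is a settlement in which each defaulting bank retains
at most $\eps\min(a_i(r),D_i(r))$ of its assets. In particular $r$ is
an $\eps$-approximate clearing vector in the sense of each
of~\cite{SSB19,IKV23,DHK}. It is also an \emph{exact} clearing vector
under default costs in the style of Rogers and Veraart~\cite{RV}, with
a cost rate of at most $\eps$ for each bank, where the rates are part
of the output. Our main result is the following.

\begin{theorem}
  \label{thm:main}
  Given a non-degenerate network without default costs and
  $\eps\in(0,1]$ in binary, computing an $\eps$-settlement whose
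  entries are floats is in \PPAD. For such networks, computing any
  settlement whose entries are floats is \PPAD-hard. Hence both
  problems are \PPAD-complete, the first one also for every fixed
  rational $\eps\in(0,1]$.
\end{theorem}

By Lemma~\ref{lem:sign} solutions can be verified in polynomial time.
With fractions in place of floats the theorem would be false, because
the output would have exponential length.

\begin{proposition}
  \label{prop:tiny}
  For every $k\ge0$ there is a non-degenerate network of $4k+6$ banks,
  constructible in time polynomial in $k$, with a bank $G_k$ such that
  $0<y(G_k)<2^{-2^k}$ in every settlement.
\end{proposition}
\begin{proof}
  Take banks $G_j,U_j,G_j',U_j'$ for $0\le j\le k$. Let $\pi_0=\frac12$
  and $\pi_j=y(G_{j-1})y(G'_{j-1})$ for $j\geq1$. By
  Lemma~\ref{lem:deficit} we can give $G_j$ the deficit $y(U_j)$ and
  $U_j$ the deficit $\pi_j-y(G_j)$, and likewise for the primed banks.
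  In a settlement, (\ref{eq:basic}) gives
  \[
    y(G_j)>0\iff y(U_j)>0\iff y(G_j)<\pi_j .
  \]
  If $\pi_j>0$, the first and last statements cannot both be false, so
  $0<y(G_j)<\pi_j$. The same holds for $G_j'$, and the claim follows by
  induction.
\end{proof}

\subsection{Relative Fixed Points}
We call $r\in\ncube$ a \emph{relative $\eps$-fixed point} of a map
$F\colon\ncube\to\ncube$ if
\[
  |F(r)_i-r_i|\le\eps\,\omega(r_i)\qquad\text{for all } i .
\]
For $\eps<1$ this implies that $r$ and $F(r)$ lie on exactly the same
faces of the cube.

To state a computational result, consider a class of instances, each
of size at least $n$ and specifying an $L$-Lipschitz map
$F\colon\ncube\to\ncube$ together with integers $L,C\ge1$. We use two
conditions on the class.
\begin{itemize}
\item[(C1)] Given an instance, an index $i$, a vector $r$ of floats and
  a float $t$, one can decide in polynomial time whether $F(r)_i\ge t$.
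\item[(C2)] If $m\ge1$ is an integer and all entries of $r$ are
  multiples of $2^{-m}$, then each $\omega(F(r)_i)$ is either $0$ or at
  least $2^{-Cm}$.
\end{itemize}
By Lemma~\ref{lem:sign}, both hold for instance when
$F(r)_i=\trunc{Q_i(r)}$ for given rational polynomials $Q_i$ of
constant degree, with suitable $L$ and $C$.

\begin{theorem}[Floating-point Brouwer theorem]
  \label{thm:brouwer}
  Let $L\ge1$ and $\eps\in(0,1]$. Every $L$-Lipschitz map
  $F\colon\ncube\to\ncube$ has a relative $\eps$-fixed point whose
  entries are $b$-bit floats, where $b=O(n\log(2L/\eps))$. For a class
  of instances satisfying \textup{(C1)} and \textup{(C2)}, computing
  such a point is in \PPAD, with $L$, $C$ and $\eps$ given in binary.
\end{theorem}

Appendix~\ref{sec:optimal} shows that the order of $b$ cannot be
improved. Most of the work lies in the next lemma. It allows an
additive error, but one that may be doubly exponentially small.

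\begin{lemma}
  \label{lem:floor}
  Let $L$, $\eps$ and $F$ be as in Theorem~\ref{thm:brouwer}. There is
  $b=O(n\log(2L/\eps))$ such that for every integer $E\ge1$ some vector
  $r$ of $b$-bit floats satisfies
  \begin{equation}
    \label{eq:floor}
    |F(r)_i-r_i|\le\eps\,\omega(r_i)+2^{-E}\qquad\text{for all } i .
  \end{equation}
  Under \textup{(C1)}, computing such a vector is in \PPAD, with $L$,
  $\eps$ and $E$ given in binary.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:floor}}
The obvious approach is to search a grid of floats for a cell in which
every $F(r)_i-r_i$ changes sign. This is not enough. If $r_i$ is tiny
and $r_k$ is not, then one grid step in coordinate $k$ may change
$F(r)_i$ by far more than $r_i$, and no vertex of the cell need be a
solution.

We change what coordinate $i$ gets to see. It ignores the coordinates
of much smaller scale, and it reads those of much larger scale from one
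fixed corner of the cell. A sign change then does certify relative
accuracy. The price is that the labels jump from one cell to the next,
so that false solutions could appear at cell boundaries. We exclude
these by a lexicographic perturbation, applied to the coordinates above
a gap in the scales. Interpolation on Kuhn's triangulation and
lexicographic perturbation are both classical in simplicial fixed point
methods~\cite{Todd}.

\paragraph{The Grid}
Let $A$ be the least power of two with $A\ge5L/\eps$, and put
\[
  B=(4A)^n,\qquad M=AB,\qquad b=1+\log M,\qquad K=2EM .
\]
Let $g(0)<\dots<g(K)$ be the $b$-bit floats $t$ with
$\omega(t)\ge2^{-E-1}$. That is, we divide each interval
$[2^{-k-1},2^{-k}]$, $1\le k\le E$, into $M$ equal parts and reflect
about $\frac12$. The float $g(j)$ is computable from $j$ in polynomial
time. We call $\sigma(j)=\omega(g(j))$ its \emph{scale}. We have
\begin{equation}
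  \label{eq:step}
  g(j+1)-g(j)\le\min(\sigma(j),\sigma(j+1))/M ,
\end{equation}
and in particular adjacent scales differ by a factor of at most~$2$.

\paragraph{The Labels}
Let $v,u\in\{0,\dots,K\}^n$ and fix a coordinate $i$. A coordinate $k$
is \emph{low} for $i$ if $\sigma(v_k)<\sigma(v_i)/A$, and \emph{high}
for $i$ if $\sigma(v_k)>B\sigma(v_i)$. Define $w=w^i(v,u)\in\ncube$ by
\[
  w_k=\begin{cases}
    \text{the element of $\{0,1\}$ nearest to } g(v_k) & \text{if $k$ is low for $i$},\\
    g(u_k) & \text{if $k$ is high for $i$},\\
    g(v_k) & \text{otherwise.}
  \end{cases}
\]
The label $\chi_i(v,u)$ is $+1$ if $v_i=0$ and $-1$ if $v_i=K$. In all
other cases it is $+1$ if $F(w)_i\ge g(v_i)$ and $-1$ if not. Under
(C1) the labels are computable in polynomial time.

\paragraph{The Continuous Map}
Put
\[
  \eta=\frac1{2\,n!+1},\qquad p=(\eta,\eta^2,\dots,\eta^n),\qquad
  \theta=\frac{\eta^{n+1}}{3n}.
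\]
Let $\tau,\tau'$ be independent and uniform on $[0,1)$, and let $\one$
be the all-ones vector. For $x\in[0,K]^n$ define
\begin{equation}
  \label{eq:V}
  V(x)=\mathbb{E}\,\chi\bigl(\lfloor x+\tau\one\rfloor,\lfloor x+\theta\tau'\one\rfloor\bigr),
  \qquad \Phi(x)=x+\tfrac14(V(x)-p).
\end{equation}
Each of the two arguments of $\chi$ takes at most $n+1$ values, on
intervals of $\tau$ and $\tau'$ that are easily found. So under (C1) we
can evaluate $V$ exactly at rational points in polynomial time.
Replacing $x$ by $x'$ changes the pair of arguments with probability at
most $n(1+1/\theta)\Norm{x-x'}$. Hence $V$ is $(4n/\theta)$-Lipschitz.

The map $\Phi$ sends $[0,K]^n$ to itself. Indeed, it moves each
coordinate by at most $\frac12$. If $x_i\le1$, then
$\lfloor x_i+\tau\rfloor=0$ with probability $1-x_i$, so
$V(x)_i\ge1-2x_i$ and $\Phi(x)_i\ge x_i/2$. If $x_i=K-d$ with $d\le1$,
then similarly $V(x)_i\le2d-1$ and $\Phi(x)_i\le K$. By Brouwer's
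theorem there is therefore a point $x$ with
\begin{equation}
  \label{eq:zero}
  \Norm{V(x)-p}\le\theta .
\end{equation}
Under (C1), computing one is in \PPAD\ by Proposition~\ref{prop:EY},
after rescaling the cube.

Fix such an $x$. Let $u=\lfloor x\rfloor$, $r_k=g(u_k)$ and
$\sigma_k=\omega(r_k)$. We show that $r$ satisfies~(\ref{eq:floor}).
From now on $v$ denotes a vector of the form
$\lfloor x+\tau\one\rfloor$. Then $v_k\in\{u_k,u_k+1\}$, and so
\begin{equation}
  \label{eq:scales}
  \sigma_k/2\le\sigma(v_k)\le2\sigma_k .
\end{equation}

\paragraph{Avoiding the Cell Boundaries}
Call a coordinate $k$ \emph{critical} if $x_k-u_k>1-\theta$. If $k$ is
not critical, then $\lfloor x_k+\theta\tau'\rfloor=u_k$ for all $\tau'$.
We claim that no coordinate is critical.

Suppose otherwise, and choose a critical coordinate $h$ with $\sigma_h$
maximal. For $T=\sigma_h(4A)^{-m}$ and $m=0,\dots,n-1$, the $n$
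intervals $[T/(4A),T)$ are disjoint and do not contain $\sigma_h$. We
may thus fix such a $T$ whose interval contains no $\sigma_k$. Let
$H=\{k:\sigma_k\ge T\}$, so that $h\in H$. For $i\in H$ and any $v$ we
make two observations.
\begin{enumerate}
\item Every $k\notin H$ is low for $i$, since
  \[
    \sigma(v_k)\le2\sigma_k<\frac{T}{2A}\le\frac{\sigma(v_i)}{A}.
  \]
  The possible values of $g(v_k)$ are equal or adjacent grid points
  other than the grid point $\frac12$, so they lie on the same side of
  it. Hence $w_k$ does not depend on $\tau$ or $\tau'$.
\item If $k$ is high for $i$, then
  $\sigma_k>B\sigma_i/4\ge BT/4\ge A\sigma_h>\sigma_h$. Hence $k$ is not
  critical, and $w_k=g(u_k)$ for all $\tau'$.
\end{enumerate}
It follows that in~(\ref{eq:V}) the labels $(\chi_i)_{i\in H}$ depend
only on the restriction $v_H$ of $v$ to $H$. As $\tau$ grows, each
coordinate of $v_H$ changes at most once, so $v_H$ takes at most
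$|H|+1$ values. One of them is $u_H$, and it has probability less than
$\theta$ because $h$ is critical. Conditioning on the other values
changes the expectation by at most $2\theta$. By~(\ref{eq:zero}), the
vector $p_H$ is then within $3\theta$ of the convex hull of at most
$|H|$ points of $\{-1,1\}^H$.

By Cramer's rule, these points satisfy a common equation
$z_0+\sum_{k\in H}z_k\xi_k=0$ in $\xi\in\mathbb{R}^H$, with integer
coefficients of magnitude at most $n!$, not all zero. Therefore
\[
  \Bigl|z_0+\sum_{k\in H}z_k\eta^k\Bigr|\le3\theta\cdot n\cdot n!=n!\,\eta^{n+1}<\eta^n/2 .
\]
Now let $j\in\{0\}\cup H$ be least with $z_j\ne0$. The term of index
$j$ has magnitude at least $\eta^j$, and the later terms total at most
$n!\,\eta^{j+1}/(1-\eta)=\eta^j/2$. The left hand side is thus at least
$\eta^n/2$. This contradiction proves the claim.

\paragraph{Completing the Proof}
By the claim, the second argument of $\chi$ in~(\ref{eq:V}) is
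always~$u$. Fix $i$ and $v$, and let $w=w^i(v,u)$. We bound $|w_k-r_k|$
using (\ref{eq:step}) and~(\ref{eq:scales}). If $k$ is high for $i$, it
is~$0$. If $k$ is low for $i$, it is at most
$2\sigma(v_k)\le4\sigma_i/A$. Otherwise it is at most
$\sigma(v_k)/M\le B\sigma(v_i)/M\le2\sigma_i/A$. Since also
$|g(v_i)-r_i|\le\sigma_i/A$, we obtain
\begin{equation}
  \label{eq:error}
  \bigl|(F(w)_i-g(v_i))-(F(r)_i-r_i)\bigr|\le(4L+1)\sigma_i/A\le\eps\sigma_i .
\end{equation}

As $|V(x)_i|\le\eta+\theta<1$, the label $\chi_i(v,u)$ takes both
values. Consider a $v$ with label $+1$. Either $F(w)_i\ge g(v_i)$, and
then $F(r)_i-r_i\ge-\eps\sigma_i$ by~(\ref{eq:error}); or $v_i=0$, and
then $F(r)_i-r_i\ge-r_i=-2^{-E-1}$. Consider next a $v$ with label
$-1$. Either $F(w)_i<g(v_i)$, and then $F(r)_i-r_i\le\eps\sigma_i$; or
$v_i=K$, and then $F(r)_i-r_i\le1-g(K-1)\le2^{-E}$. This
proves~(\ref{eq:floor}). \qed

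\subsection{Proof of Theorem~\ref{thm:brouwer}}
In Lemma~\ref{lem:floor} the number $b$ does not depend on $E$. The
$b$-bit floats form a compact set, so existence follows by taking a
limit point as $E\to\infty$.

For the computational statement, let $b$ be the value given by the
lemma for accuracy $\eps/2$, and let $\lambda$ be the least integer
with $2^\lambda>4L/\eps$. Define
\[
  m_0=1,\qquad m_{j+1}=C(m_j+b)+\lambda,\qquad E=m_{n+1}.
\]
These numbers have polynomial bit length. Let $r$ be obtained from the
lemma with $\eps/2$ and $E$. There is $j\in\{0,\dots,n\}$ such that no
$\omega(r_i)$ lies in $[2^{-m_{j+1}},2^{-m_j})$. With $\mu=2^{-m_{j+1}}$
we have
\[
  2^{-E}\le\mu\qquad\text{and}\qquad
  4L\mu<\eps2^{-C(m_j+b)}\le\eps2^{-m_j}.
\]
Form $r'$ by moving each $r_i$ with $\omega(r_i)<\mu$ to the nearest
element of $\{0,1\}$. This takes polynomial time, and
$\Norm{r'-r}\le\mu$. All entries of $r'$ are multiples of
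$2^{-(m_j+b)}$.

If $\omega(r_i)\ge2^{-m_j}$, then $r_i'=r_i$ and
\[
  |F(r')_i-r'_i|\le L\mu+\tfrac\eps2\omega(r_i)+\mu\le\eps\,\omega(r'_i).
\]
Otherwise $r_i'\in\{0,1\}$ and
\[
  \omega(F(r')_i)\le|F(r')_i-r'_i|\le L\mu+\tfrac\eps2\mu+2\mu\le4L\mu<2^{-C(m_j+b)} .
\]
By (C2) we get $F(r')_i\in\{0,1\}$, and hence $F(r')_i=r'_i$. So $r'$
is a relative $\eps$-fixed point. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Membership}
Multiplying all external assets and notionals by a common factor does
not change $f$, so we may assume that they are integers. Let $W$ be
their sum, and write $d_i=\max(a_i,l_i)$. By non-degeneracy
$1\le d_i\le W$ on $\ncube$. Both $a_i$ and $d_i$ are $2W$-Lipschitz,
and $a_i\le d_i$, so $f$ is $4W$-Lipschitz. Define
\[
  F(r)_i=f(r)_i-\tfrac\eps2\,\omega(f(r)_i).
\]
This is a $6W$-Lipschitz map of $\ncube$ to itself, and
\begin{equation}
  \label{eq:omega}
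  \tfrac12\omega(f(r)_i)\le\omega(F(r)_i)\le\tfrac32\omega(f(r)_i).
\end{equation}

We have $\omega(f(r)_i)=\min(a_i,d_i-a_i)/d_i$. So $F(r)_i\ge t$ if and
only if $a_i-\frac\eps2\min(a_i,d_i-a_i)\ge td_i$. This is decided by
three sign tests on polynomials of degree at most~$3$ in $(r,t)$, and
Lemma~\ref{lem:sign} gives (C1). If the entries of $r$ are multiples of
$2^{-m}$, then $a_i$ and $d_i$ are multiples of $2^{-2m}$, so
$\omega(f(r)_i)$ is $0$ or at least $2^{-2m}/W$. By~(\ref{eq:omega}),
condition (C2) holds with $C=3+\lceil\log W\rceil$.

By Theorem~\ref{thm:brouwer}, computing a relative $(\eps/4)$-fixed
point $r$ of $F$ in floats is in \PPAD. It satisfies
$\omega(r_i)\le\omega(F(r)_i)+\frac14\omega(r_i)$, so
$\omega(r_i)\le2\omega(f(r)_i)$ by~(\ref{eq:omega}). Thus
$|F(r)_i-r_i|\le\frac\eps2\omega(f(r)_i)$, which says precisely that
$r$ is an $\eps$-settlement.

\paragraph{Hardness}
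We reduce from \PureCircuit. The shapes of the gadgets are
from~\cite{SSB19,IKV23} and the asymmetric decoding is from~\cite{DHK}.
That exact payment by solvent banks passes on a signal without error
was used by \v{C}ert\'ik~\cite{Certik}. We only have to check that no
lower bound on the payments of defaulting banks is needed.

A \emph{$\gamma$-inverter} with a set $I$ of input banks is a bank $w$
without external assets that writes a unit debt to the sink and holds a
CDS of notional $\gamma$ from the source on each bank of $I$. In a
settlement, (S2) and (S1) give
\begin{equation}
  \label{eq:inverter}
  \gamma\sum_{u\in I}y_u\ge1\implies y_w=0,\qquad
  \gamma\sum_{u\in I}y_u\le\tfrac12\implies y_w\ge\tfrac12 .
\end{equation}
We use one bank for each node. A loss of at most $\frac18$ is decoded
as $1$, a loss of at least $\frac12$ as $0$, and any other loss
as~$\bot$.

The output of a \NAND\ gate is a $2$-inverter of its two inputs, which
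satisfies the gate by~(\ref{eq:inverter}). For a \PURIFY\ gate with
input $u$ and outputs $v,w$, we add a $2$-inverter $v'$ and a
$4$-inverter $w'$ of $u$, and let $v$ and $w$ be $2$-inverters of $v'$
and $w'$, respectively. Each of these four inverters negates the values
$0$ and $1$, so such a value of $u$ is copied to both outputs. If
$y_u\le\frac14$, then $y_{v'}\ge\frac12$ and $v$ is decoded as~$1$. If
$y_u\ge\frac14$, then $y_{w'}=0$ and $w$ is decoded as~$0$. The network
is non-degenerate, and every settlement decodes to a solution. \qed

\section{\texorpdfstring{\FIXPa}{FIXPa} Completeness without Non-Degeneracy}
\label{sec:fixp}
We now allow degenerate banks. If a bank with neither assets nor
liabilities must have recovery rate~$1$, then a clearing vector need
not exist. Dohn~et~al.~\cite[Appendix~A]{DHK} gave an example, and
noted that existence and \FIXP-membership are restored when the rates
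of banks without liabilities are left free. The exception in (S2)
serves the same purpose, and we shall see that every network has a
settlement. The exception never applies in the networks of our
reduction.

To make the problem independent of how settlements are encoded, define
\NearSettlement\ as follows: given a network and $\delta>0$ in binary,
find a rational vector within distance $\delta$ of some settlement. For
non-degenerate networks this is in \PPAD, by rounding the floats of
Theorem~\ref{thm:main}.

\begin{theorem}
  \label{thm:fixp}
  For arbitrary networks without default costs, \NearSettlement\ is
  \FIXPa-complete.
\end{theorem}

So if settlements in floats could be computed in \PPAD\ for all
networks, then every problem in \FIXPa\ would reduce to
\textsc{End-Of-Line}, and \textsc{PosSLP} would be in
$\mathrm{NP}\cap\mathrm{coNP}$. Condition (S1) is needed for this
result. When it is replaced by an additive error bound, the problem is
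in \PPAD\ on all networks (Appendix~\ref{sec:one-sided}).

\subsection{Sign Tests in Degenerate Networks}
A degenerate bank can have tiny liabilities, and then a tiny payment
decides whether it pays everything or nothing. We use this to amplify
the sign of a deficit.

Let $G$ be a bank. A \emph{sign gadget} for a polynomial $q$ has three
new banks $T$, $R$ and $Z$, where $Z$ is the output bank and $q$ is
admissible for $T$. Bank $T$ has deficit $q$, by
Lemma~\ref{lem:deficit}. Bank $R$ has no external assets, holds a unit
CDS on $T$ from the source, and writes only a unit CDS on $G$ to the
sink. Bank $Z$ holds a unit CDS on $R$ from the source and writes a
unit debt to the sink. We allow $Z$, but not $R$, to occur in the
polynomials of deficit gadgets, including $q$ itself. Thus $a_R=y_T$,
$l_R=y_G$ and $D_Z=1-y_R$, and $R$ is the only degenerate bank of the
three.

\begin{lemma}[Sign gadget]
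  \label{lem:signgadget}
  In any settlement with $y_G>0$, $l_T\le W$ and $l_Z\le2$,
  \[
    q\le0\implies y_Z=0,\qquad q\ge Wy_G\implies y_Z\ge\tfrac12 .
  \]
\end{lemma}
\begin{proof}
  If $q\le0$, then $y_T=0$ by~(\ref{eq:basic}). So $R$ has no assets
  and positive liabilities, and (S1) gives $y_R=1$. Hence $D_Z=0$ and
  $y_Z=0$. If $q\ge Wy_G$, then $y_T\ge y_G>0$ by~(\ref{eq:basic}), and
  (S2) gives $y_R=0$. Hence $D_Z=1$ and $y_Z\ge1/l_Z\ge\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixp}}

\paragraph{Membership}
Let $h_i(r)=a_i(r)-r_il_i(r)$, and consider a fixed point $r$ of the
map with coordinates $\trunc{r_i+h_i(r)}$. If $h_i(r)<0$, then $r_i=0$
and so $h_i(r)=a_i(r)\ge0$, a contradiction. This proves (S1). If
$a_i(r)\ge l_i(r)$, $a_i(r)>0$ and $r_i<1$, then
$h_i(r)\ge(1-r_i)a_i(r)>0$, so $r$ is not fixed. This proves (S2).
Settlements therefore exist by Brouwer's theorem, and since the map is
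given by a circuit, \NearSettlement\ is in \FIXPa.

\paragraph{The Reduction}
Take $\delta\in(0,1]$ and a three-player game with at most $m$
strategies for each player and payoffs scaled to $[0,1]$. Let
$u_{p,j}(x)$ be the bilinear form in the variables of the other two
players that gives the expected payoff of strategy $j$ to player $p$.
We introduce banks $X_{p,j}$ and $V_p$ and write $x_{p,j}=4y(X_{p,j})$
and $v_p=4y(V_p)$. Let $\kappa=1/(48m^3)$ and $S_p=\sum_jx_{p,j}$. We
make $X_{p,j}$ and $V_p$ the output banks of sign gadgets for
\[
  q_{p,j}=\kappa\,(1+u_{p,j}(x))-v_p\qquad\text{and}\qquad q_p=S_p-1,
\]
respectively. These polynomials are admissible. As polynomials in the
losses, their quadratic coefficients sum to at most
$3m^3\cdot16\kappa=1$. By Lemma~\ref{lem:deficit}, every output bank
then has liabilities at most~$2$. Let $W$ be the largest total notional
written by one of the banks $T$.

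For $G$ we use, in all gadgets, the bank $G_k$ of
Proposition~\ref{prop:tiny}. It serves only as a reference bank, so the
conclusion of that proposition still holds. Let $\rho$ be the accuracy
that Lemma~\ref{lem:near} gives for the game and $\delta$. Since $W$
does not depend on $k$, a polynomially large $k$ satisfies
$W2^{-2^k}\le\kappa\min(\delta,\rho)$.

\paragraph{Analysis}
Fix a settlement and let $\zeta=Wy_G$, so that
$0<\zeta\le\kappa\min(\delta,\rho)$. By Lemma~\ref{lem:signgadget},
each variable $x_{p,j}$ or $v_p$ is $0$ when its polynomial is at
most~$0$, and is at least $2$ when its polynomial is at least $\zeta$.
Note also that $0\le u_{p,j}(x)\le16m^2$, so
$\kappa\le\kappa(1+u_{p,j}(x))<1$.

If $S_p\le1$, then $v_p=0$, so $q_{p,j}\ge\kappa\ge\zeta$ and
$x_{p,j}\ge2$ for all $j$. If $S_p\ge1+\zeta$, then $v_p\ge2$, so
$q_{p,j}<0$ and $x_{p,j}=0$ for all $j$. Both cases are contradictory,
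and hence
\[
  1<S_p<1+\zeta<2 .
\]
It follows that $x_{p,j}<2$, and thus $q_{p,j}<\zeta$, for all $j$. On
the other hand $x_{p,j}>0$ implies $q_{p,j}>0$. So whenever
$x_{p,j}>0$, we have $u_{p,j'}(x)-u_{p,j}(x)<\zeta/\kappa\le\rho$ for
all $j'$. Passing to $\hat x_{p,j}=x_{p,j}/S_p$ divides these
differences by a number greater than~$1$. Thus $\hat x$ is a
$\rho$-well-supported profile, and by Lemma~\ref{lem:near} it is within
$\delta$ of a Nash equilibrium. Moreover
$\Norm{x-\hat x}\le\zeta\le\delta$.

A vector within $\delta$ of the settlement determines $x$ up to
$4\delta$, and so gives a point within $6\delta$ of a Nash equilibrium.
This completes the reduction. \qed

\appendix

\section{A Lower Bound on the Length of Significands}
\label{sec:optimal}

\begin{proposition}
  For $n\ge3$, $L\ge1$ and $0<\eps\le\frac16$ there is an
  $(L+1)$-Lipschitz map of $\ncube$ to itself that has a relative
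  $\eps$-fixed point in $b$-bit floats only if
  $b\ge(n-2)\log\frac{L}{3\eps}-2$.
\end{proposition}
\begin{proof}
  Let $F(r)_1=\trunc{r_n-\frac14}$, $F(r)_n=\trunc{\frac12-r_{n-1}}$,
  and $F(r)_k=\trunc{Lr_{k-1}+(1-2\eps)r_k}$ for $1<k<n$. At a relative
  $\eps$-fixed point we have $(1-\eps)r_k\le F(r)_k\le(1+\eps)r_k$, and
  $r_k<1$ implies $F(r)_k<1$.

  If $r_n\le\frac14$, then successively $r_1=\dots=r_{n-1}=0$, and
  $F(r)_n=\frac12>(1+\eps)r_n$, which is impossible. So $r_n>\frac14$.
  Hence $F(r)_n>0$ and $r_{n-1}<\frac12$. For $k=n-1,\dots,2$ in turn,
  $r_k<1$ shows that $F(r)_k$ is not truncated, and therefore
  $r_{k-1}\le(3\eps/L)r_k<1$. We conclude that
  \[
    0<r_n-\tfrac14=F(r)_1\le(1+\eps)r_1\le(3\eps/L)^{n-2}\le\tfrac12 .
  \]
  In particular $\omega(r_n)\ge\frac14$. If $r_n$ is a $b$-bit float,
  it is thus a multiple of $2^{-b-2}$, and so
  $2^{-b-2}\le(3\eps/L)^{n-2}$.
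\end{proof}

\section{\texorpdfstring{\PPAD}{PPAD}-membership without Feasibility}
\label{sec:one-sided}
For comparison with Theorems~\ref{thm:main} and~\ref{thm:fixp}, we show
that (S2) alone needs neither floats nor non-degeneracy. Membership on
arbitrary networks for the additive notion without (S2) is proved
in~\cite{Certik}.

\begin{proposition}
  Given any network without default costs and $\eps\in(0,1]$, it is in
  \PPAD\ to compute a rational vector $r'$ that satisfies \textup{(S2)}
  and has $|f(r')_i-r'_i|\le\eps$ for every bank $i$ with
  $\max(a_i(r'),l_i(r'))>0$.
\end{proposition}
\begin{proof}
  Scale the data to integers, and let $W$ be one plus their sum. Put
  $\kappa=\eps^2/(64W)$ and $\eta=\kappa^{n+2}$, and define
  \[
    \varphi_i(r)=\frac{a_i(r)}{\max(a_i(r),l_i(r)+\eta)},\qquad
    F(r)_i=\min\bigl(1,\varphi_i(r)+\tfrac\eps2\bigr).
  \]
  By Proposition~\ref{prop:EY}, computing $r$ with
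  $\Norm{F(r)-r}\le\eta$ is in \PPAD. All entries of $r$ are at least
  $\eps/4$. Choose $\sigma\in\{1,\kappa,\dots,\kappa^n\}$ such that no
  loss lies in $[\kappa\sigma,\sigma)$, and form $r'$ by setting all
  losses below $\kappa\sigma$ to zero. Note that $\eta<\kappa\sigma$.

  Suppose that $d=\max(a_i(r'),l_i(r'))>0$. Every nonzero term of
  $a_i(r')$ and $l_i(r')$ is at least $\eps\sigma/4$, so
  $d\ge\eps\sigma/4$. The numerator and denominator of $\varphi_i(r)$
  are within $2W\kappa\sigma$ of those of $f(r')_i$ in~(\ref{eq:f}).
  Hence $|\varphi_i(r)-f(r')_i|\le4W\kappa\sigma/d\le\eps/4$, and
  \[
    f(r')_i\le F(r)_i\le f(r')_i+\tfrac34\eps .
  \]
  Since $|F(r)_i-r'_i|\le2\kappa\sigma\le\eps/4$, the error bound
  follows. If moreover $a_i(r')\ge l_i(r')$, then $F(r)_i=1$, so
  $1-r_i\le\eta<\kappa\sigma$ and $r'_i=1$.
\end{proof}

\end{document}
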